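# A Short Proof of the Accuracy and Efficiency of Minimax Weight and Q-Function Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantees of Uehara, Huang and Jiang (2020) for the off-policy estimators MWL and MQL. One identity, evaluated under three distributions, gives:

(1) Under the population distribution, the error bound for MWL. This argument is already known.

(2) Under the empirical distribution, asymptotic normality of tabular MWL and MQL, with the variance directly in its final form.

(3) Under a perturbed distribution, the matching semiparametric lower bound.

The proof uses no Z-estimator theory, delta method, covariance matrix, multivariate limit theorem or mixing rate.

## 1 Introduction

Off-policy evaluation (OPE) asks for the return of one policy given transitions collected under another. Uehara, Huang and Jiang (2020), henceforth UHJ, introduced two estimators for this task: minimax weight learning (MWL) and minimax Q-function learning (MQL). Their Theorem 2, which they call the main theorem of MWL, bounds the evaluation error by the minimax loss. Their Theorem 10 states that both estimators are asymptotically normal and efficient in the tabular setting.

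We prove both theorems at full strength.

- (Section 4) For Theorem 2, Jiang and Huang (2020) already replaced the original chain of lemmas by a single use of the Bellman equation. **We do not improve on their argument.** We restate it in a form that applies to any distribution of transitions.
- (Section 5) Our simplification concerns Theorem 10. In the tabular setting the learned weights have zero empirical loss, so the error is *exactly* a weighted average of Bellman noise. A geometric series and a scalar limit theorem, both proved here, finish the argument. Geometric ergodicity can be weakened to convergence of visit frequencies. The lower bound, which UHJ quote, follows from the same identity.

## 2 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P,\mathcal R,\gamma)$ with rewards in $[0,R_{\max}]$, discount $\gamma\in[0,1)$, initial distribution $d_0$ and evaluation policy $\pi_e$. Write $x=(s,a)\in\mathcal X$ and $f(s,\pi_e)=\mathrm E_{a\sim\pi_e(s)}[f(s,a)]$. Let $\rho$ be the law of $x$ when $s\sim d_0$ and $a\sim\pi_e(s)$.

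For the policy $\pi_e$, let $Q$ be the Q-function, let $R=(1-\gamma)\mathrm E[\sum_t\gamma^tr_t]$ be the normalized return, and let $d_e=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(x_t)$ be the discounted occupancy.

A transition is a tuple $z=(x,r,s')$. Under the data distribution $d_b$, the variables $r\sim\mathcal R(x)$ and $s'\sim P(x)$ are drawn independently given $x$. We write $\mathrm E_b$ for expectation under $d_b$, and $\mathrm E_n$ for expectation under the empirical distribution $\mu_n$ of $z_1,\dots,z_n$. The convention $0/0=0$ applies throughout.

Define
$$
\delta(z)=r+\gamma Q(s',\pi_e)-Q(x),\qquad R_{\rm q}[q]=(1-\gamma)\mathrm E_\rho[q].
$$
The Bellman noise $\delta$ is bounded. The Bellman equation and the definition of $Q$ give
$$
\mathrm E[\delta\mid x]=0,\qquad R_{\rm q}[Q]=R. \tag{1}
$$

**The estimators.** For any distribution $\mu$ of transitions, put
$$
\begin{aligned}
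L_{\rm w}^\mu(w,f)&=\mathrm E_\mu[w(x)\{\gamma f(s',\pi_e)-f(x)\}]+R_{\rm q}[f],\\
L_{\rm q}^\mu(q,g)&=\mathrm E_\mu[g(x)\{r+\gamma q(s',\pi_e)-q(x)\}].
\end{aligned}
$$
Each loss is linear in its second argument. MWL minimizes $\sup_{f\in\mathcal F}L^\mu_{\rm w}(w,f)^2$ over $w\in\mathcal W$. MQL minimizes $\sup_{g\in\mathcal G}L^\mu_{\rm q}(q,g)^2$ over $q\in\mathcal Q$.

We write $\hat w$ for an MWL minimizer under $d_b$, and $\hat w_n,\hat q_n$ for minimizers under $\mu_n$. The two estimates of $R$ are $\mathrm E_n[\hat w_nr]$ and $R_{\rm q}[\hat q_n]$.

## 3 Overview of Existing Proofs

The table compares routes to asymptotic normality for this estimator and its close relatives. Several of these works address settings that we do not treat.

| | Linearization | Limit theorem needed |
|---|---|---|
| UHJ | Z-estimator theory, delta method | Vector CLT for the estimating equations |
| Zhu et al. (2019) | Implicit function theorem, delta method | Vector CLT for the estimated model |
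| Su et al. (2025) | Resolvent identity | CLT for the whole transition matrix |
| Hao et al. (2021) | Leading term and two remainders | CLT for martingale arrays |
| This paper | Exact identity (3) | Scalar CLT, proved in Lemma 4 |

**Proofs through a parameter vector.** UHJ obtain a sandwich covariance for the estimated Q-function, apply the delta method, and reduce the resulting matrix product to the efficient variance. Zhu et al. (2019) differentiate the solution of the Bellman optimality equation with respect to the model. Su et al. (2025) avoid differentiation by combining a resolvent identity, for a fixed reward vector, with Slutsky's lemma. That step is close to ours. Their proof first needs a joint CLT for all transition counts, which they obtain from an auxiliary sampling scheme under recurrence and mixing assumptions.

**Proofs through Bellman noise.** Duan and Wang (2020) and Hao et al. (2021) isolate a martingale term in the error of linear fitted Q-evaluation and bound the remainders separately.

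The identity (3) below is not new. Its population form is Lemma 1 of Jiang and Huang (2020) and is implicit in UHJ's derivation of MWL. Its empirical form appears in Wang et al. (2021, Section 3.1). They identify the dependence between weights and noise as an obstacle, and go on to analyze a projected estimator in a nonparametric setting. Li and Jiang (2026) use a finite-horizon version for finite-sample bounds.

## 4 Error Bound for MWL

**Derivation.** Expanding the two losses shows that, for any $\mu$, $w$ and $q$ for which the terms are defined,
$$
\mathrm E_\mu[wr]+L_{\rm w}^\mu(w,q)=R_{\rm q}[q]+L_{\rm q}^\mu(q,w). \tag{2}
$$
Both sides are the usual doubly robust functional. Taking $q=Q$ and using $R_{\rm q}[Q]=R$ gives
$$
\boxed{\ \mathrm E_\mu[wr]-R=\mathrm E_\mu[w\delta]-L_{\rm w}^\mu(w,Q).\ } \tag{3}
$$
Here $\mu$ need not follow the dynamics of the MDP. When $\mu=d_b$, the first term on the right vanishes. This gives the following theorem on arbitrary state and action spaces. Proofs are collected in the appendices.

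**Theorem 1** (UHJ, Theorem 2). *Suppose $Q\in\operatorname{conv}(\mathcal F)$. Whenever the expectations involved exist,*
$$
|R-\mathrm E_b[wr]|\le\sup_{f\in\mathcal F}|L_{\rm w}^{d_b}(w,f)|\quad\text{for every }w,
$$
$$
|R-\mathrm E_b[\hat wr]|\le\min_{w\in\mathcal W}\sup_{f\in\mathcal F}|L_{\rm w}^{d_b}(w,f)|.
$$

## 5 Tabular Efficiency of MWL and MQL

From now on $\mathcal X$ is finite, $\mathcal W=\mathcal Q=\mathbb R^{\mathcal X}$, and each of $\mathcal F,\mathcal G$ spans $\mathbb R^{\mathcal X}$. This includes the tabular setting of UHJ, in which all four classes are linear in indicator features.

**Assumption 1** (coverage). We have $d_b(x)>0$ on $\mathcal X_e=\{x:d_e(x)>0\}$. Write $w^*=d_e/d_b$.

**Assumption 2** (sampling).

(a) Given $\mathcal H_k=\sigma(z_1,\dots,z_{k-1},x_k)$, the pair $(r_k,s_k')$ has law $\mathcal R(x_k)\otimes P(x_k)$.

(b) For each $x$, $\mu_n(x)\to d_b(x)$ in probability.

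Assumption 1 is UHJ's requirement that $w^*$ be bounded. Assumption 2 holds under both of their sampling protocols: i.i.d. transitions and a geometrically ergodic trajectory. For a trajectory, (a) is the Markov property and (b) is the ergodic theorem for finite chains.

We use the standard definition of the semiparametric lower bound (van der Vaart, 1998, Section 25.3). Take a path of MDPs and data distributions $\mu_\theta$ with
$$
d\mu_\theta/dd_b=1+\theta h+o(\theta)
$$
uniformly as $\theta\to0$, where the score $h$ is bounded. Let $R(\theta)$ be the return of $\pi_e$ along the path. The lower bound is the supremum, over such paths, of the Cramér–Rao quantity $R'(0)^2/\mathrm E_b[h^2]$.

**Theorem 2** (UHJ, Theorem 10). *Under Assumptions 1 and 2, the two estimates exist and coincide with probability tending to one. Both $\sqrt n(\mathrm E_n[\hat w_nr]-R)$ and $\sqrt n(R_{\rm q}[\hat q_n]-R)$ converge in distribution to $\mathcal N(0,\sigma^2)$, where*
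$$
\sigma^2=\mathrm E_b[(w^*\delta)^2].
$$
*Moreover, $\sigma^2$ equals the semiparametric lower bound.*

The value of the lower bound is due to Kallus and Uehara (2019).

**Derivation.** Now the *second* term on the right of (3) vanishes, so the error equals $\mathrm E_n[\hat w_n\delta]$. It remains to show that the weights converge and that averages of noise are asymptotically normal.

Call a distribution $\mu$ of transitions *compatible* if $\mu(x)>0$ on $\mathcal X_e$, and $\mu(x,s')>0$ only when $P(s'\mid x)>0$.

**Lemma 3.** *For compatible $\mu$, each of the equations $L_{\rm w}^\mu(w,\cdot)\equiv0$ and $L_{\rm q}^\mu(q,\cdot)\equiv0$ has a solution. The first determines $w$ wherever $\mu(x)>0$. Let $w_\mu$ be its solution that vanishes elsewhere. Then $w_\mu\to w^*$ as the probabilities $\mu(x,s')$ tend to $d_b(x,s')$.*

**Lemma 4.** *Under Assumption 2, if $g(z)$ is bounded and $\mathrm E[g\mid x]=0$ for all $x$, then $\sqrt n\,\mathrm E_n[g]$ converges in distribution to $\mathcal N(0,\mathrm E_b[g^2])$.*

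Lemma 3 expresses the familiar equivalence with the model-based solution, which UHJ also note. Lemma 4 is an easy case of the martingale CLT (see Hall and Heyde, 1980), and we prove it by the classical characteristic-function argument.

## 6 Discussions

**Where the saving comes from.** Proofs through a parameter vector determine the fluctuations of the whole estimated Q-function or model, and then project them onto one direction. In (3) the estimated weights multiply noise averages that are already of order $n^{-1/2}$, so consistency of the weights is enough. No rate or derivative for them is needed. The variance requires no computation, because it is the second moment of the summand $w^*\delta$.

**On the sampling assumption.** Assumption 2(a) comes with UHJ's protocols, although their theorem does not list it separately. It cannot simply be dropped. Take one state, one action, $\gamma=0$ and Bernoulli rewards. Let each tuple repeat its predecessor with probability $1/2$ and be freshly drawn otherwise. This chain is geometrically ergodic, but the estimator is the sample mean and has asymptotic variance $\sigma^2(1+2\sum_{k\ge1}2^{-k})=3\sigma^2$.

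## A Proofs of Section 4 (Error Bound)

**Proof of Theorem 1.** By (1), $\mathrm E_b[w\delta]=0$, so (3) reads $R-\mathrm E_b[wr]=L_{\rm w}^{d_b}(w,Q)$. By linearity, the right side is a convex combination of numbers $L_{\rm w}^{d_b}(w,f)$ with $f\in\mathcal F$. This proves the first inequality. The second is the case $w=\hat w$. ∎

## B Proofs of Section 5 (Efficiency)

**Proof of Lemma 3.** Define a substochastic matrix on $\mathcal X$ by
$$
K_\mu(x,(s',a'))=\mu(s'\mid x)\,\pi_e(a'\mid s'),
$$
with a zero row when $\mu(x)=0$. Let $K$ be the corresponding stochastic matrix built from $P$. In terms of the row vector $u(x)=\mu(x)w(x)$,
$$
L_{\rm w}^\mu(w,f)=\{(1-\gamma)\rho-u(I-\gamma K_\mu)\}f.
$$
This vanishes for all $f$ exactly when $u$ equals
$$
d_\mu:=(1-\gamma)\sum_{t\ge0}\gamma^t\rho K_\mu^t. \tag{4}
$$
The same series with $K$ is $d_e$. Since $K_\mu$ is zero wherever $K$ is, every term of (4) is supported on $\mathcal X_e$, where $\mu>0$. Hence $w_\mu=d_\mu/\mu$ is well defined, solves the equation, and is the only solution up to values on $\mu$-null points.

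The support property also shows that (4) uses only the rows of $K_\mu$ indexed by $\mathcal X_e$. By Assumption 1, these rows converge to those of $K$ as $\mu(x,s')\to d_b(x,s')$. The $t$-th term has total mass at most $\gamma^t$, so dominated convergence gives $d_\mu\to d_e$. Thus $w_\mu\to w^*$.

Finally, put $\bar r(x)=\mathrm E_\mu[r\mid x]$, with value zero when $\mu(x)=0$. Then $q=\sum_t\gamma^tK_\mu^t\bar r$ satisfies $q=\bar r+\gamma K_\mu q$, so $L_{\rm q}^\mu(q,\cdot)\equiv0$. ∎

**Proof of Lemma 4.** Fix $t\in\mathbb R$. Let $v(x)=\mathrm E[g^2\mid x]$ and $c_k=t^2v(x_k)/(2n)$, and set
$$
M_k=\prod_{j\le k}\exp\!\big(\mathrm i\,t\,g(z_j)/\sqrt n+c_j\big),\qquad 0\le k\le n.
$$
Then $M_0=1$ and $|M_k|\le\exp(t^2\|g\|_\infty^2/2)$. Assumption 2(a) and the bound $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^3/6$ give
$$
\mathrm E[M_k\mid\mathcal H_k]=M_{k-1}\,e^{c_k}\{1-c_k+O(n^{-3/2})\}=M_{k-1}+O(n^{-3/2}),
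$$
with constants depending only on $t$ and $\|g\|_\infty$. Taking expectations and summing over $k$,
$$
\mathrm E\big[e^{\mathrm it\sqrt n\,\mathrm E_n[g]}\;e^{t^2\mathrm E_n[v]/2}\big]=\mathrm E[M_n]\to1.
$$
The first factor has modulus one. The second is bounded and, by Assumption 2(b), converges in probability to $e^{t^2\mathrm E_b[g^2]/2}$, hence also in $L^1$. So the characteristic function of $\sqrt n\,\mathrm E_n[g]$ tends to $e^{-t^2\mathrm E_b[g^2]/2}$, and Lévy's continuity theorem applies. ∎

**Proof of Theorem 2.**

*Exact error.* By Assumptions 1 and 2, $\mu_n$ is compatible with probability tending to one. We work on this event. By Lemma 3, both minimax values are zero. Since $\mathcal F$ and $\mathcal G$ span $\mathbb R^{\mathcal X}$, all minimizers satisfy $L_{\rm w}^{\mu_n}(\hat w_n,\cdot)\equiv0$ and $L_{\rm q}^{\mu_n}(\hat q_n,\cdot)\equiv0$. In particular, $\hat w_n$ agrees with $w_{\mu_n}$ on the sample. Equations (2) and (3) now give
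$$
R_{\rm q}[\hat q_n]-R=\mathrm E_n[\hat w_nr]-R=\mathrm E_n[w_{\mu_n}\delta].
$$

*Normality.* Let $\mathbf 1_y$ be the indicator of $x=y$. Lemma 4, applied to $\mathbf 1_y\cdot(\mathbf 1\{s'=\bar s\}-P(\bar s\mid y))$, shows that $\mu_n(y,\bar s)-\mu_n(y)P(\bar s\mid y)\to0$ in probability. Hence $\mu_n(y,\bar s)\to d_b(y,\bar s)$, and Lemma 3 gives $w_{\mu_n}\to w^*$, both in probability. Write
$$
\sqrt n\,\mathrm E_n[w_{\mu_n}\delta]=\sqrt n\,\mathrm E_n[w^*\delta]+\sum_{y\in\mathcal X}\{w_{\mu_n}(y)-w^*(y)\}\,\sqrt n\,\mathrm E_n[\mathbf 1_y\delta].
$$
By (1) and Lemma 4, the first term converges to $\mathcal N(0,\sigma^2)$, and each of the finitely many other terms is $o_p(1)O_p(1)$. Slutsky's lemma proves the two limits.

*Lower bound.* Consider a path $\mu_\theta$ with score $h$. For small $\theta$, it has the same null sets as $d_b$ and is therefore compatible. The series (4) is then the occupancy of $\pi_e$ in the perturbed MDP, so $R(\theta)=\mathrm E_{\mu_\theta}[w_{\mu_\theta}r]$. Apply (3), keeping the unperturbed $Q$ and $\delta$:
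$$
R(\theta)-R=\mathrm E_{\mu_\theta}[w_{\mu_\theta}\delta]=\mathrm E_b[w_{\mu_\theta}\delta]+\theta\,\mathrm E_b[w_{\mu_\theta}\delta h]+o(\theta).
$$
The first term on the right is zero by (1), and $w_{\mu_\theta}\to w^*$ by Lemma 3. Thus $R'(0)=\mathrm E_b[w^*\delta h]$. By Cauchy–Schwarz, $R'(0)^2/\mathrm E_b[h^2]\le\sigma^2$, with equality for $h=w^*\delta$.

This score is realized by the path with density $(1+\theta h_1)(1+\theta h_2)$, where
$$
h_1=w^*(x)\{r-\mathrm E[r\mid x]\},\qquad h_2=\gamma w^*(x)\{Q(s',\pi_e)-\mathrm E[Q(s',\pi_e)\mid x]\}.
$$
Indeed, $h_1+h_2=w^*\delta$ by (1). Both functions are bounded and have conditional mean zero, so for small $\theta$ the two factors define valid reward and transition kernels. The lower bound therefore equals $\sigma^2$. ∎
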